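# Ising Model Selection at Every Temperature: Exact Asymptotics of Regularized M-Estimators for Generic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the learning performance of neighborhood regression for Ising models when the number of samples $M$ is proportional to the number of spins $N$, without assuming a paramagnetic phase. The model is an arbitrary Ising model perturbed by Gaussian fields of size $\gg N^{-1/2}$ or by Gaussian couplings of size $\gg N^{-1}$, and the local field of the regressed spin is assumed tight. This includes the Sherrington–Kirkpatrick model at every temperature. For convex Lipschitz losses such as the logistic loss, with an $\ell_1$ penalty and an arbitrarily small fixed ridge term, we prove a max–min formula for the optimal value. We also show that the estimator is asymptotically distributed as a population estimator driven by one Gaussian vector. The main step is a bound on the overlap of two samples that holds whatever the structure of the Gibbs states.

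For $\ell_1$-regularized linear regression on randomly signed random regular graphs, with $\lambda\asymp M^{-1/2}$, we obtain the free energy throughout the paramagnetic phase with no perturbation or ridge. The Haar ansatz used in the replica analysis of this problem turns out not to be exact when $\lambda\sqrt M$ is small.

## 1 Introduction

The graph of an Ising model is usually learned by regressing each spin on the others with an $\ell_1$ penalty [2]. For bounded degrees and couplings, there are worst-case sample bounds that hold at every temperature [3, 4]. Exact descriptions of what an estimator does have instead come from the replica method [1, 5, 6], and they stop at the phase transition.

Meng, Obuchi and Kabashima [1] gave such a description for $\ell_1$-regularized linear regression ($\ell_1$-LinR) and logistic regression ($\ell_1$-LogR). Their calculation assumes a tree-like graph, a paramagnetic phase, Gaussian noise in the local field, and Haar-distributed eigenvectors of the spin covariance matrix. They name the removal of their assumptions as an important open direction.

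At low temperature the covariance matrix can have many diverging eigenvalues, linear forms in the spins need not be Gaussian, and quadratic forms need not concentrate. For a general model, the Gibbs states are not even known. In this paper we show that they need not be known: a vanishing amount of Gaussian disorder forces the one property of the Gibbs measure that an exact analysis requires.

### 1.1 Contributions

First, we prove that every Ising model with weak Gaussian disorder satisfies a Lindeberg-type condition on the overlap of two samples (Theorem 1). The bound does not depend on the graph, the couplings or the temperature.

Second, for such models with a tight local field and $M\asymp N$, we obtain the optimal value and the asymptotic law of the estimator (Theorem 2). The loss is convex and Lipschitz, and the penalty is $\ell_1$ plus a ridge term. For bounded degrees and parameters, and $\lambda$ at least of order $M^{-1/2}$, the optimal value without ridge follows by a limit (Corollary 1). To our knowledge, no earlier exact analysis of these estimators applies in a spin-glass phase.

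Third, in the setting of [1] with $\lambda\asymp M^{-1/2}$, we prove the free energy formula for $\ell_1$-LinR in corrected form. We also compute the leading error of the Haar ansatz for small $\lambda\sqrt M$ (Theorem 3).

### 1.2 Related works

The consistency of Lasso for paramagnetic Ising models is studied in [7], without exact asymptotics. Such asymptotics are known for Gaussian covariates [8, 9]. They extend to independent entries [10, 11], block dependence [12], and sub-Gaussian covariates with approximately normal projections [13]. For sample covariance matrices, [18] treats spherical spin glasses at high temperature through concentration of quadratic forms.

Several works describe non-Gaussian data by a surrogate problem. A replica approximation for general data appears in [16], and a resolvent equation with sample-dependent corrections in [17]. In [14], a min–max formula is derived for concentrated covariates from a heuristic extension of Gordon's theorem. A surrogate for general convex penalties is developed in [15]. Our Proposition 1 belongs to this line, and we claim no priority for the form of its surrogate. Its role is to work under hypotheses that can be verified at low temperature, including an unbounded covariance matrix.

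The proof of Theorem 1 is inspired by stochastic stability [19] and Panchenko's invariance property [20]. Those results concern events of probability of order one, whereas we must control events of probability of order $1/N$. Elsewhere we use leave-one-out arguments [10], adaptive interpolation [21], the second-order Stein formula [22] and the small-ball method [23].

## 2 Background and Problem Setup

### 2.1 Ising model

Consider spins $s_0,\dots,s_N\in\{\pm1\}$ with law

$$\mu\propto\exp\Big\{\sum_{i<j}J^*_{ij}s_is_j+\sum_ih_is_i\Big\}.$$

We focus on $s_0$ and write $s=(s_1,\dots,s_N)$. Brackets $\langle\cdot\rangle$ denote the average over independent samples $s,s'$ from $\mu$, and $C=\langle ss^T\rangle$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

**Definition 1.** Let $J^\circ,h^\circ$ be arbitrary, let $\gamma_N\to\infty$ at any rate, and let $g_i,g_{ij}$ be independent standard Gaussians, independent of $J^\circ,h^\circ$. A model is *generic* if it is obtained from $(J^\circ,h^\circ)$ by one of two operations:

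- **(F)** adding $\gamma_Ng_i/\sqrt N$ to $h_i^\circ$ for $1\le i\le N$;
- **(C)** adding $\gamma_Ng_{ij}/N$ to $J^\circ_{ij}$ for $1\le i<j\le N$.

Operation (F) leaves the graph and the couplings unchanged. The Sherrington–Kirkpatrick (SK) model at inverse temperature $\beta>0$ is already of type (C), with $\gamma_N=\beta\sqrt N$.

We say that the local field is *tight* if $h_0+\sum_jJ^*_{0j}s_j$ is tight under the joint law of the disorder and the spins. This holds when $|h_0|+\sum_j|J^*_{0j}|$ is bounded. It also holds in the SK model for every $\beta$ (Appendix C).

### 2.2 Neighborhood-based regularized M-estimators

Given $M$ independent samples, a loss $\ell$ and $\lambda,\rho\ge0$, let $\hat J$ attain

$$f=\min_{J\in\mathbb R^N}\Big\{\frac1M\sum_{n=1}^M\ell\big(s_0^{(n)}s^{(n)}\cdot J\big)+\lambda\|J\|_1+\frac\rho2|J|^2\Big\}.\tag{1}$$

The value $f$ is the zero-temperature free energy per sample of the learning problem. With $\rho=0$, the loss $\log(1+e^{-2a})$ gives $\ell_1$-LogR and the loss $\frac12(1-a)^2$ gives $\ell_1$-LinR. Throughout, $N\to\infty$ and $M/N\to\alpha\in(0,\infty)$.

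## 3 Statistical Mechanics Analysis

### 3.1 Problem formulation

Let $\ell^*$ be the convex conjugate of $\ell$. For $v\ge0$, the Moreau envelope of $\ell$ is

$$\ell(a;v)=\max_u\{ua-\tfrac12vu^2-\ell^*(u)\}.\tag{2}$$

It is jointly convex in $(a,v)$. The order parameters are two positive semidefinite matrices: a response $V$ and a noise covariance $B$. With $g\sim\mathcal N(0,B)$, define

$$\Phi(V,B)=\mathbb E_g\min_J\Big\{\Big\langle\ell\Big(s_0s\cdot J;\frac{s^TVs}M\Big)\Big\rangle+\lambda\|J\|_1+\frac\rho2|J|^2-\frac{g\cdot J}{\sqrt M}\Big\}+\frac{\operatorname{tr}(VB)}{2M}.\tag{3}$$

We call the minimizer $\tilde J_{V,B}$ the *decoupled estimator*. The data do not appear in (3).

### 3.2 Overlap of two samples

The condition under which (3) is exact involves the quantity

$$\kappa_N=N\Big\langle\Big(\frac{s^T(I+C)^{-1}s'}N\Big)^4\Big\rangle.$$

Always $\kappa_N\le1$. When $\kappa_N$ is small, a fresh sample is, after whitening, nearly orthogonal to all $M$ training samples with high probability.

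**Theorem 1.** *For every generic Ising model with $N\ge2$,*

$$\mathbb E\,\kappa_N\le13\Big(\frac1{\gamma_N}+\frac1{\sqrt{\log N}}\Big).$$

The proof is in Appendix A.

### 3.3 High-dimensional asymptotic result

**Theorem 2.** *Consider a generic Ising model with a tight local field. Let $\ell\ge0$ be convex, nonconstant and $L$-Lipschitz. Fix $\rho>0$, and let $\lambda=\lambda_N\ge0$ be arbitrary.*

*(a) In probability,*

$$f-\max_{0\preceq B\preceq L^2C}\ \min_{0\preceq V\preceq2I/\rho}\Phi(V,B)\longrightarrow0.\tag{4}$$

*(b) Let $B$ attain the maximum, and let $V$ attain the minimum for this $B$. Given the model, $\hat J$ and $\tilde J_{V,B}$ can be coupled so that the conditional mean of $|\hat J-\tilde J_{V,B}|$ tends to zero in probability.*

Thus the decoupled estimator gives the Euclidean estimation error, each estimated coupling up to $o(1)$, and the empirical distribution of the rescaled coefficients $\sqrt M\hat J_j$. The theorem covers the logistic loss, the hinge loss, and the quadratic loss continued linearly beyond any fixed threshold.

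**Corollary 1.** *Suppose also that the degrees, couplings and fields are bounded with probability tending to one, and that $\liminf\lambda\sqrt M>0$. Then, with probability tending to one, the value (1) with no ridge term is within $c\rho+o(1)$ of the max–min in (4). The constant $c$ does not depend on $\rho$.*

The proofs are in Appendices B and C.

### 3.4 $\ell_1$-LinR on random regular graphs

We return to the setting of [1]. The graph is uniformly random and $d$-regular, with $d\ge3$. There are no fields, and the couplings are $\pm K_0$ with independent uniform signs, where $K_0>0$. Put

$$\theta=\tanh K_0,\qquad\bar J=\frac{\theta}{1+(d-1)\theta^2},\qquad\sigma^2=\frac{1-\theta^2}{1+(d-1)\theta^2}.$$

The covariance matrix enters through

$$\psi_C(\tau)=\frac1N\,\mathbb E\max_w\big\{g\cdot w-\tfrac12w^TCw-\tau\|w\|_1\big\},\qquad g\sim\mathcal N(0,C),$$

which plays the role of the entropy term in [1]. Ansatz 2 of [1] treats the eigenvectors of $C$ as Haar distributed. This amounts to replacing $\psi_C$ by $\psi_{\rm Haar}=\mathbb E_O\psi_{OCO^T}$, with $O$ a Haar orthogonal matrix. For $\lambda_0>0$, define

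$$\mathcal F[\psi]=\sup_{b>0}\inf_{t\ge1}\Big\{\frac{\sigma^2}{2t}+\frac{(t-1)b^2}2-\frac{tb^2}\alpha\psi\Big(\frac{\lambda_0}b\Big)\Big\}.\tag{5}$$

**Theorem 3.** *Let $(d-1)\theta^2<1$, and consider $\ell_1$-LinR with $\rho=0$ and $\lambda=\lambda_0/\sqrt M$. Below, $o(1)$ is in probability over the graph and the signs.*

*(a) The average of $f$ over the data equals $\mathcal F[\psi_C]+o(1)$.*

*(b) Uniformly in $0<\tau\le1$,*

$$\psi_C(\tau)-\psi_{\rm Haar}(\tau)=\frac{d\bar J(\arcsin\bar J-\bar J)}{\pi\sigma^2}\,\tau^2+O(\tau^{9/4})+o(1).\tag{6}$$

*If $\alpha>1$, there is $c>0$ such that $\mathcal F[\psi_{\rm Haar}]\ge\mathcal F[\psi_C]+c\lambda_0^2-o(1)$ for all small enough $\lambda_0$.*

The proof is in Appendices D and E.

## 4 Discussions

Theorem 1 has an intuitive explanation. Think of the Gibbs measure as a union of clusters. A cluster of weight $\gg1/N$ is sampled many times, so it is averaged. A cluster of weight $\ll1/N$ is rarely sampled twice, so it contributes Gaussian noise. Only weights of order $1/N$ fit neither description. For example, the uniform measure on the rows of a Hadamard matrix has $\kappa_N=1/16$.

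Given a sample $s$, we move the disorder in a direction that favors the small cluster containing $s$ and leaves the macroscopic weights almost unchanged. This motion nearly preserves the joint law of the disorder and $s$, while it steadily shifts the logarithm of the cluster's weight. That logarithm therefore cannot stay near $-\log N$ with appreciable probability. The proof makes this precise without defining clusters.

For $d=3$ and $K_0=0.4$, the values simulated in [1], the coefficient in (6) is about $0.002$. This is consistent with the close numerical agreement reported there. Theorem 3 concerns $M\asymp N$ and does not address the $M\asymp\log N$ prediction of [1].

The results have limits. Formula (4) refers to the perturbed Gibbs measure, whose averages may be hard to compute. Theorem 2 does not cover unperturbed zero-field sparse spin glasses, or the untruncated quadratic and exponential losses. Part (b) needs $\rho>0$ and does not count coefficients that are exactly zero.

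## 5 Conclusion

For generic Ising models, exact asymptotics of neighborhood regression with Lipschitz losses and strongly convex penalties extend to every temperature, including spin-glass phases. On paramagnetic random regular graphs, the formula for $\ell_1$-LinR has two scalar parameters, but it retains information about the eigenvectors of the covariance matrix. It remains open whether disorder on the edges of a sparse graph alone suffices for Theorem 1.

## A Proof of the overlap bound

Put $x=s/\sqrt N$. The law of $s$ has the form $\mu_y(s)\propto\mu^\circ(s)\exp(y\cdot e(s))$, where $e=x$ in case (F) and $e=x\otimes x$ in case (C). In both cases $|e|=1$, and $y$ has i.i.d. centered Gaussian entries of variance at least $\gamma_N^2/2$.

We condition on $\mu^\circ$. In this appendix $\mathbb E$ averages over $y$ and $s\sim\mu_y$, and $\langle\cdot\rangle'$ averages over $s'$ only. Derivatives are in $y$, with $s$ fixed.

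### A.1 An almost invariant flow

For $\eta>0$, set

$$m=\langle e\rangle,\quad\Lambda=\langle ee^T\rangle,\quad F=(I+\Lambda/\eta)^{-1},\quad v=Fe(s),\quad\zeta=v^T\Lambda v/\eta.$$

If $\Lambda_j$ are the eigenvalues of $\Lambda$, then $\mathbb E\zeta=\mathbb E\sum_j\Lambda_j^2\eta/(\Lambda_j+\eta)^2$. Its integral against $d\eta/\eta$ over $(0,\infty)$ is $\operatorname{tr}\Lambda=1$. We can therefore fix $\eta\in[1/N,1]$ with $\mathbb E\zeta\le1/\log N$.

We have $|v|\le1$ and $|m\cdot v|\le\sqrt\zeta$. Differentiation gives

$$\nabla v=-\eta^{-1}\big\langle(Fe')(e'-m)^T(e'\cdot v)\big\rangle'.$$

For random vectors $p,q$, Cauchy–Schwarz gives $\|\langle pq^T\rangle\|_F^2\le\|\langle pp^T\rangle\|\,\langle|q|^2\rangle$. Since $\|F\Lambda F\|\le\eta/4$ and $|e'-m|\le2$, it follows that $\|\nabla v\|_F^2\le\zeta$.

Given $s$, the density of $y$ is proportional to $\mu_y(s)$ times the Gaussian density. Write it as $\exp(-W)$. Then $\nabla^2W\preceq2\gamma_N^{-2}I+\Lambda$. For $\delta=\nabla W\cdot v-\operatorname{div}v$, integration by parts gives

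$$\mathbb E\,\partial_v\Psi=\mathbb E[\Psi\delta],\qquad\mathbb E\delta^2=\mathbb E\big[v^T\nabla^2W\,v+\operatorname{tr}((\nabla v)^2)\big].\tag{7}$$

Here $\Psi(y,s)$ is any smooth bounded function with bounded gradient. Put $\vartheta^2=2\gamma_N^{-2}+2/\log N$. Then

$$|\mathbb E\,\partial_v\Psi|\le\vartheta\sup|\Psi|,\qquad\mathbb E\sqrt\zeta\le\vartheta.\tag{8}$$

### A.2 First derivative

Let $Q=(I+C)^{-1}$, $a=Q^{1/2}x$ and $k=a\cdot a'$. Then $\kappa_N=N\langle k^4\rangle$, $|a|\le1$, and $N\langle aa^T\rangle=QC\preceq I$. The matrix $D_u=N\langle a'a'^T(e'\cdot u)\rangle'$ satisfies $\|D_u\|\le|u|$ and

$$\partial_uQ=-Q^{1/2}\big(D_u-(m\cdot u)QC\big)Q^{1/2}.\tag{9}$$

Applying (8) to $\Psi=x^TQx$ gives

$$\mathbb E[a^TD_va]=N\,\mathbb E\langle k^2\,e^TFe'\rangle\le2\vartheta.\tag{10}$$

We will use the following monotonicity. For $X=x^{\otimes4}$, the average $\langle X^TAX'\rangle=\langle X\rangle^TA\langle X\rangle$ is increasing in the symmetric matrix $A$.

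Consider case (C). For every matrix $A$,

$$\langle(a^TAa)^2\rangle\le\langle|Aa|^2\rangle\le\|A\|_F^2/N.$$

Thus $N\Lambda\preceq(Q\otimes Q)^{-1}$. Since $\eta\ge1/N$ and $Q\preceq I$, we get $F\succeq\frac12Q\otimes Q$. Monotonicity and (10) give $\mathbb E\kappa_N\le4\vartheta$.

### A.3 Second derivative

In case (F), apply (8) to $\Psi=a^TD_va=N\langle k^2(x'\cdot v)\rangle'$, which is bounded by one. It depends on $y$ through $\mu_y$, $Q$ and $v$. By (9), the three contributions to $\partial_v\Psi$ are

$$N\langle k^2(x'\cdot v)^2\rangle'-(m\cdot v)\Psi,\qquad-2|D_va|^2+2(m\cdot v)a^TQCD_va,\qquad a^TD_{\partial_vv}a.$$

Apart from $N\langle k^2(x'\cdot v)^2\rangle'$ and $-2|D_va|^2$, these terms total at most $4\sqrt\zeta$ in absolute value. Hence

$$N\,\mathbb E\langle k^2(x^TFx')^2\rangle\le2\,\mathbb E|D_va|^2+5\vartheta.\tag{11}$$

Let $T=\langle a\otimes a\otimes F^{1/2}x\rangle$. Then $D_va=NT(\cdot,a,F^{1/2}x)$, so

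$$\langle|D_va|^2\rangle\le N^2\langle\|T(\cdot,a,\cdot)\|_F^2\rangle\le N\|T\|_F^2=N\langle k^2\,x^TFx'\rangle.$$

By (10), the right side of (11) is at most $9\vartheta$. Since $F=(I+C/(N\eta))^{-1}\succeq Q$, its left side is at least $\mathbb E\kappa_N$. As $9\sqrt2<13$, Theorem 1 follows. ∎

## B Free energy computation

For each $M$, let $z$ be a random element that determines a vector $x\in\mathbb R^N$ and a convex $L$-Lipschitz function $\ell_z\ge0$. Let $R:\mathbb R^N\to\mathbb R$ be deterministic. With independent copies $z_n$, define

$$S=M\,\mathbb Exx^T,\qquad\mathcal E=\mathbb E\min_w\Big\{\sum_{n\le M}\ell_{z_n}(x_n\cdot w)+R(w)\Big\},$$

$$\phi_V(w)=\mathbb E\,\ell_z(x\cdot w;x^TVx),\qquad\mathcal P(V,B)=\mathbb E\min_w\{M\phi_V(w)+R(w)-g\cdot w\}+\tfrac12\operatorname{tr}(VB),$$

where $g\sim\mathcal N(0,B)$.

**Proposition 1.** *Fix $L,\rho>0$ and $v_0\ge1/\rho$. Assume:*

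- *(H1) $|x|$, $N/M$, $\mathbb E\ell_z(0)$ and $R(0)/M$ are bounded, and $R-\frac\rho2|\cdot|^2$ is convex and nonnegative.*
- *(H2) Uniformly in $w$, $\mathbb E\ell_z(x\cdot w)\ge\mathbb E[\omega|x\cdot w|]-O(1)$, where $\omega=\omega(z)\in(0,1]$ and $1/\omega$ is tight.*
- *(H3) $M\,\mathbb E(x^T(I+S)^{-1}x')^4\to0$.*

*Then*

$$\mathcal E=\max_{0\preceq B\preceq L^2S}\ \min_{0\preceq V\preceq v_0I}\mathcal P(V,B)+o(M).$$

*Assume in addition:*

- *(H4) $\sup_{\|A\|\le1}\mathbb E|x^TAx-\operatorname{tr}(AS)/M|\to0$.*

*Then the formula also holds with $x^TVx$ replaced by $\operatorname{tr}(VS)/M$ and with $B$ restricted to $b^2S$, $0\le b\le L$.*

### B.1 Reductions

By rescaling $w$ and the objective, we may assume $|x|\le1$ and $L=1$. In particular, $\operatorname{tr}S\le M$.

Let $\hat w_k$ be the minimizer with $k$ samples. Strong convexity gives $|\hat w_{k+1}-\hat w_k|\le1/\rho$. By exchangeability and comparison with $w=0$,

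$$\mathbb E\,\ell_{z_{k+1}}(x_{k+1}\cdot\hat w_k)\le1/\rho+\mathbb E\ell_z(0)+R(0)/(k+1).\tag{12}$$

For $k\ge M/2$, one more sample thus changes the expected minimum by $O(1)$. At a cost $O(\sqrt M)$, we may replace the data by $M^2$ independent *slots*, each holding a sample with probability $1/M$.

Next, let $\Omega(w)=M\,\mathbb E[\omega\sqrt{1+(x\cdot w)^2}]$. By (12) and (H2), $\mathbb E\Omega(\hat w_M)=O(M)$. The same holds for the minimizer in $\mathcal P$, because there $M\phi_V\le O(M)+|g|^2/(2\rho)$, and $\ell_z(a;v)\ge\ell_z(a)-v/2$. Adding $\epsilon_0\Omega$ to $R$ therefore changes both sides by $O(\epsilon_0M)$. So we may assume that this term has been added, with $\epsilon_0>0$ fixed.

Fix $\epsilon\in(0,1)$. A *hybrid* is an objective

$$\sum_{\text{filled slots}}\ell_{z_n}(x_n\cdot w)+U(w)-h\cdot w,\qquad h=\sqrt\epsilon\,\xi+g.$$

It has $k\le M^2$ slots. The function $U-R$ is deterministic, convex and nonnegative, with $U(0)\le R(0)+M\mathbb E\ell_z(0)$. The vectors $\xi\sim\mathcal N(0,I)$ and $g\sim\mathcal N(0,G)$ are independent, and $0\preceq G\preceq S$. The term $\sqrt\epsilon\,\xi$ changes the expected minimum by at most $\epsilon N/(2\rho)$.

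The minimizer $w(h)$ is $1/\rho$-Lipschitz and is minus the gradient of the minimum in $h$. Its Jacobian $D(h)$ exists almost everywhere, and $0\preceq D\preceq I/\rho$. Below, $z$ is independent of the hybrid, and all estimates are uniform over hybrids.

For $\Psi\ge0$ and $|a|\le1$, a Gaussian change of measure and Cauchy–Schwarz give

$$\mathbb E_\xi\Psi(\xi+a/\sqrt\epsilon)\le e^{1/(2\epsilon)}\big(\mathbb E_\xi\Psi(\xi)^2\big)^{1/2}.\tag{13}$$

### B.2 Concentration of the response

Let $P_K$ project onto the eigenspaces of $S$ with eigenvalue above $K$. Its rank is at most $M/K$. Write $x_K^+=P_Kx$ and $x_K^-=x-x_K^+$.

**Lemma 1.** *The quantity $\eta(K)=\limsup_M\sup_{\rm hybrids}\mathbb E[(x_K^+)^TDx_K^+]$ tends to zero as $K\to\infty$.*

*Proof.* Comparison with $w=0$ gives $\mathbb E\Omega(w(h))=O(M)$. Call $z$ *bad* if $|x\cdot w(h)|>A$ or $\omega<A^{-1/2}$. By Markov's inequality and tightness, the probability of this event tends to zero uniformly as $A\to\infty$.

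Split $S=S_{\rm good}+S_{\rm bad}$ accordingly. Then $\epsilon_0\nabla^2\Omega(w(h))\succeq c_AS_{\rm good}$ for some $c_A>0$. Put $H=\rho I+c_AS_{\rm good}$. Monotonicity of subgradients gives $D\succeq DHD$, and hence $D^{1/2}HD^{1/2}\preceq I$.

Let $Y$ be $S^{-1/2}$ on the range of $P_K$ and zero on its complement. Then $YSY=P_K$, so

$$\operatorname{tr}(DP_KSP_K)^{1/2}=\|D^{1/2}SY\|_F\le\|D^{1/2}S_{\rm bad}Y\|_F+\|D^{1/2}S_{\rm good}Y\|_F\le\Big(\frac{\operatorname{tr}S_{\rm bad}}\rho\Big)^{1/2}+\Big(\frac M{c_AK}\Big)^{1/2}.$$

Square, divide by $M$ and average. Then let $K\to\infty$ and $A\to\infty$, in this order. ∎

**Lemma 2.** *With $V=\mathbb ED$, we have $\mathbb E(x^T(D-V)x)^2\to0$.*

*Proof.* Replacing $x$ by $x_K^-$ changes $x^TDx$ by at most $3((x_K^+)^TDx_K^+/\rho)^{1/2}$. By Lemma 1, it suffices to treat $x_K^-$ for fixed $K$.

Work in the space of matrices $A=(I-P_K)A(I-P_K)$ with the Frobenius product $A\cdot A'$. Let $\mathcal C$ be the covariance operator of the projection of $D$ onto this space. Let $\mathcal K$ be the second moment operator of $x_K^-(x_K^-)^T$. We must show that $\operatorname{tr}(\mathcal{CK})\to0$. We have

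$$\|\mathcal K\|\le K/M,\qquad\|\mathcal K\|_F^2=\mathbb E\big(x^T(I-P_K)x'\big)^4=o(1/M).\tag{14}$$

The first bound follows from $\mathbb E|Ax|^2\le K\|A\|_F^2/M$. The second follows from (H3), the inequality $I-P_K\preceq(1+K)(I+S)^{-1}$, and the monotonicity in A.2.

*Fluctuations due to $\xi$.* Fix $g$ and the data, and put $p(\xi)=A^T(w-\mathbb E_\xi w)/\sqrt\epsilon$. Then $\operatorname{div}p=A\cdot D$ and $\|\nabla p\|_F\le a:=\|A\|_F/\rho$. The Gaussian Poincaré inequality gives

$$\mathbb E|p|^2\le a^2,\qquad\operatorname{Var}(\xi\cdot p)\le\mathbb E|p+DA\xi|^2\le4a^2.$$

The Gaussian case of (7), valid for Lipschitz vector fields [22], gives $\mathbb E(\xi\cdot p-\operatorname{div}p)^2\le2a^2$. Thus $\operatorname{Var}_\xi(A\cdot D)\le12a^2$. This part of $\mathcal C$ has norm $O(1)$ and trace at most $N/\rho^2$.

*Remaining fluctuations.* By integration by parts, $\mathbb E_\xi D=\epsilon^{-1/2}\mathbb E_\xi[w\xi^T]$. Filling an empty slot with $z$ changes $w(h)$ to $w(h-ux)$ for some $u=u(h)\in[-1,1]$. Apply the Efron–Stein inequality to the slots and to $g$, and bound the variance in $g$ by the Poincaré inequality with $G\preceq M\mathbb Exx^T$. The covariance of $\mathbb E_\xi D$ is then at most the sum of two operators $M\,\mathbb E[\Delta\otimes\Delta]$, each with

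$$\Delta=\epsilon^{-1/2}\,\mathbb E_\xi\int q(t)\,D(h+tx)\,x\,\xi^T\,\pi(dt),\qquad|q|\le1.$$

For $g$, the measure $\pi$ is $\delta_0$. For the slots, $\pi$ is Lebesgue measure on $[-1,1]$, and $D$ belongs to the hybrid with one slot fewer. The weight $q$ may be random.

Take $K'>K$. Split the factor $x$ that follows $D$ into $x_{K'}^-+x_{K'}^+$, and write $\Delta=\Delta^-+\Delta^+$ accordingly. By (13), for $A$ in our space,

$$\mathbb E(A\cdot\Delta^-)^2\le O_\epsilon(1)\sup_{|t|\le1}\mathbb E\big((x_{K'}^-)^TD(h)A(\xi-tx/\sqrt\epsilon)\big)^2\le O_\epsilon(K'/M)\,\|A\|_F^2.$$

The last step uses the independence of $x$ and the bound on $\mathbb E|Ax|^2$.

Bessel's inequality $\|\mathbb E_\xi[p\xi^T]\|_F^2\le\mathbb E_\xi|p|^2$ gives $\|\Delta^-\|_F=O_\epsilon(1)$. Together with (13), it also gives

$$\|\Delta^+\|_F^2\le O_\epsilon(1)\big(\mathbb E_\xi[(x_{K'}^+)^TDx_{K'}^+]\big)^{1/2}.$$

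Altogether $\mathcal C\preceq\mathcal C_1+\mathcal C_2$ for positive semidefinite operators with

$$\|\mathcal C_1\|=O_\epsilon(K'),\qquad\operatorname{tr}\mathcal C_1=O_\epsilon(M),\qquad\operatorname{tr}\mathcal C_2\le O_\epsilon(M)\big(\eta(K')+o(1)\big)^{1/2}.$$

By (14), $\operatorname{tr}(\mathcal C_1\mathcal K)\le\|\mathcal C_1\|_F\|\mathcal K\|_F\to0$, and $\limsup\operatorname{tr}(\mathcal C_2\mathcal K)\le O_\epsilon(K)\eta(K')^{1/2}$. Let $K'\to\infty$. ∎

### B.3 Interpolation

Let $\Gamma(h)$ be the minimum of a hybrid, $\mathcal G(k,U,G)$ its expectation, and $V=\mathbb ED$. By duality, adding the sample $z$ changes the minimum to $\max_{|u|\le1}\{\Gamma(h-ux)-\ell_z^*(u)\}$. Moreover,

$$\Gamma(h-ux)=\Gamma(h)+u\,x\cdot w(h)-\int_0^u(u-t)\,x^TD(h-tx)x\,dt.$$

By Lemma 2 and (13), replacing $D$ by $V$ causes an error whose supremum over $u$ has mean $o(1)$. Hence, by (2),

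$$\mathcal G(k+1,U,G)-\mathcal G(k,U,G)=M^{-1}\big(\mathbb E\phi_V(w)+o(1)\big).\tag{15}$$

For $0\preceq V'\preceq v_0I$ and $0\preceq B'\preceq S$, we also have

$$\mathcal G\Big(k,U+\frac{\phi_{V'}}M,G+\frac{B'}{M^2}\Big)-\mathcal G(k,U,G)=M^{-1}\Big(\mathbb E\phi_{V'}(w)-\frac{\operatorname{tr}(VB')}{2M}+o(1)\Big).\tag{16}$$

Indeed, the added Gaussian vector has mean squared norm at most $1/M$, so it changes the law of $h$ by $o(1)$ in total variation. The heat equation and $0\le\operatorname{tr}(DB')\le M/\rho$ then give the trace term. The same vector moves $w$ by $O(M^{-1/2})$ in mean. Finally, adding the $1/M$-Lipschitz function $\phi_{V'}/M$ changes the minimum by its value at the minimizer, up to $O(M^{-2})$.

Start from $(M^2,R,0)$ and remove the slots one at a time. After removing a slot, let $w_k,V_k$ be the minimizer and mean Jacobian of the remaining hybrid. Then add $\phi_{V_k'}/M$ to $U$ and $B_k/M^2$ to $G$, with $V_k',B_k$ chosen below. Write a bar for the average over the $M^2$ steps. Summing the difference of (15) and (16) gives

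$$\mathcal E=\mathcal G\big(0,R+M\overline{\phi_{V_k'}},\overline{B_k}\big)+M\,\overline{\mathbb E(\phi_{V_k}-\phi_{V_k'})(w_k)}+\tfrac12\overline{\operatorname{tr}(V_kB_k)}+O(\epsilon M)+o(M).\tag{17}$$

*Lower bound.* Fix $B$, and choose $B_k=B$ and $V_k'=V_k$. Since $\phi_V$ is convex in $V$,

$$\mathcal E\ge\mathcal P(\overline{V_k},B)-O(\epsilon M)-o(M).$$

*Upper bound.* Fix $V'$ and choose $V_k'=V'$. Let $u_k$ be the maximizer in (2) for $\ell_z(x\cdot w_k;x^TV_kx+\epsilon)$, and choose $B_k=M\,\mathbb E[u_k^2xx^T]\preceq S$. When $\epsilon$ is omitted from the second argument, $u_k$ is still optimal within $\epsilon/2$. Therefore

$$M\,\mathbb E(\phi_{V_k}-\phi_{V'})(w_k)\le\tfrac12\operatorname{tr}\big((V'-V_k)B_k\big)+\epsilon M/2.$$

With $B(V')=\overline{B_k}$, equation (17) gives, uniformly in $V'$,

$$\mathcal E\le\mathcal P(V',B(V'))+O(\epsilon M)+o(M).$$

The map $V'\mapsto B(V')$ is continuous, by induction over the steps. Indeed, $w_k$ is continuous by strong convexity, $V_k=\epsilon^{-1/2}\mathbb E[w_k\xi^T]$, and $u_k$ maximizes a strongly concave function.

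The function $\mathcal P$ is continuous, and it is convex in $V$ by joint convexity of (2). Kakutani's theorem therefore gives a point $V'$ that minimizes $\mathcal P(\cdot,B(V'))$ on $\{0\preceq V\preceq v_0I\}$. Use this $V'$, and let $\epsilon\to0$ after $M\to\infty$. The two bounds match.

Under (H4), replace $xx^T$ by $S/M$ in the second argument of the envelopes and in $B_k$. This changes $\phi_V$ by $o(1)$ uniformly, so (15) still holds. The rest of the argument is unchanged, and every $B_k$ is a multiple of $S$. ∎

## C Details of the high-dimensional asymptotic result

### C.1 Proof of Theorem 2(a)

Take $x=s_0s/\sqrt M$, $w=\sqrt MJ$ and $R(w)=\lambda\sqrt M\|w\|_1+\rho|w|^2/2$. Then $S=C$, $\mathcal P=M\Phi$, and (H1) holds. The quantity in (H3) is $(N/M)^3\kappa_N$, which tends to zero in probability by Theorem 1.

Since $\ell$ is nonnegative, convex and nonconstant, $\ell(a)+\ell(-a)\ge c|a|-O(1)$ for some $c\in(0,1]$. Thus the inequality in (H2) holds with $\omega=c\min_\pm\mu(s_0=\pm1\mid s)$.

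The variable $1/\omega$ is tight under the joint law. Given $\delta>0$, Markov's inequality yields numbers $A_j$ such that, with probability at least $1-\delta$ over the model, $\mu(1/\omega>A_j)\le1/j$ for all $j$. Proposition 1, with $v_0=2/\rho$, applies along every sequence of such models with $\kappa_N\to0$. This proves (4) for the mean of $f$ over the data.

Removing sample $n$ lowers $Mf$ by at most $\ell(x_n\cdot\hat w)+O(1)$. These numbers sum to $O(M)$, and each is $O(\sqrt M)$ because $|\hat w|=O(\sqrt M)$. By Efron–Stein, the variance of $f$ given the model is $O(M^{-1/2})$. This proves (a). ∎

For the SK model, let $H$ be the local field and $\langle\cdot\rangle_c$ the Gibbs average without $s_0$. Then

$$\langle H^2\rangle=\frac{\langle H^2\cosh H\rangle_c}{\langle\cosh H\rangle_c}\le\langle H^2\cosh H\rangle_c.$$

For fixed $s$, $H$ is Gaussian with variance $\beta^2$ and independent of $\langle\cdot\rangle_c$. The right side thus has bounded mean, and the local field is tight.

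### C.2 Proof of Theorem 2(b)

Let $\tilde w=\sqrt M\tilde J_{V,B}$, and let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$. Put $a=\delta\sqrt M$ and

$$\varphi_a(w)=\sup_{w'}\{\varphi(w')-\rho|w-w'|^2/(4a)\}.$$

Then $\varphi_a$ is $1$-Lipschitz, $0\le\varphi_a-\varphi\le a/\rho$, and $a\varphi_a+\rho|\cdot|^2/4$ is convex. Up to an additive constant, $R'=R+a\varphi_a$ satisfies (H1) with $\rho/2$ in place of $\rho$. Proposition 1 applies to it with the same $v_0$.

For fixed $B$, regard the objective defining $\mathcal P$ as a functional of $V$ and of the function $g\mapsto w(g)$. It remains jointly convex after subtracting $\frac\rho2\mathbb E|w|^2$. It therefore exceeds its minimum by at least $\frac\rho2\mathbb E|w-\tilde w|^2$. Using this $B$ in the formula for $R'$ gives

$$\mathcal E(R')\ge\mathcal E(R)+a\,\mathbb E\varphi_a(\tilde w)-a^2/(2\rho)-o(M).$$

Evaluation at $\hat w$ gives $\mathcal E(R')\le\mathcal E(R)+a\,\mathbb E\varphi_a(\hat w)$. Hence

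$$\mathbb E\varphi(\tilde w)-\mathbb E\varphi(\hat w)\le3a/(2\rho)+o(M)/a.$$

The error is uniform in $\varphi$, since Proposition 1 holds for every sequence of penalties. Let $M\to\infty$ and then $\delta\to0$. Kantorovich duality gives the required coupling. ∎

### C.3 Removing the ridge term

**Lemma 3.** *Suppose that the degrees, couplings and fields are bounded. Then the second moment matrix of $(s_0,s)$ is at least $cI$ for some $c>0$. If $\ell\ge0$ is convex and nonconstant, $\rho=0$ and $\liminf\lambda\sqrt M>0$, then with probability tending to one every minimizer in (1) has norm $O(1)$.*

*Proof.* Let $d$ bound the degrees, and let $u$ be a unit vector. Some class of a proper $(d+1)$-coloring carries a fraction at least $1/(d+1)$ of $|u|^2$. Given the other spins, the spins in this class are independent, with variances bounded below. This proves the first claim.

By the conditional Paley–Zygmund inequality, $\mu(|u\cdot s|\ge c)\ge c$ for some $c>0$. Given $s$, each value of $s_0$ has probability bounded below. So, for $\chi(a)=\min(1,a_+)$, we have $\langle\chi(s_0s\cdot u)\rangle\ge c_1>0$.

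Let $\mathcal U=\{u:|u|=1,\ \|u\|_1\le\delta\sqrt N\}$ and $Y=M^{-1/2}\sum_n\varepsilon_ns_0^{(n)}s^{(n)}$, with independent uniform signs $\varepsilon_n$. Truncate each $Y_j$ at $\delta^{-1/2}$ and use $\mathbb EY_j^4\le3$. This gives $\mathbb E\sup_{\mathcal U}Y\cdot u\le3\sqrt{\delta N}$.

Fix $\delta$ small. By symmetrization, contraction and bounded differences, the empirical mean of $\chi(s_0s\cdot u)$ is at least $c_1/2$ on all of $\mathcal U$, with probability tending to one.

Comparison with $J=0$ gives $\|\hat J\|_1=O(\sqrt N)$. Hence either $|\hat J|=O(1/\delta)$ or $\pm\hat J/|\hat J|\in\mathcal U$. In the second case, since $\ell$ grows at least linearly in one direction, the empirical loss is at least $c|\hat J|-O(1)$. It is also at most $\ell(0)$. ∎

Evaluating the ridge objective at such a minimizer shows that the ridge raises $f$ by $O(\rho)$. This proves Corollary 1.

## D Free energy of $\ell_1$-LinR on random regular graphs

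### D.1 Local structure

We use the second moment method (compare [25]). Fix a graph sequence with $o(N)$ cycles of each fixed length, a property that random regular graphs have with high probability. Let $\varepsilon_{ij}$ be the signs and $Z$ the partition function. The high-temperature expansion gives

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\sum_{\text{even subgraphs }H}\theta^{2|H|}\le\exp\Big(\sum_{\text{cycles }c}\theta^{2|c|}\Big)=e^{o(N)}.$$

Here we used that there are $O(N(d-1)^n)$ cycles of length $n$, and that $(d-1)\theta^2<1$. Paley–Zygmund, together with bounded differences for $\log Z$, gives $\mathbb E\log Z=\log\mathbb EZ-o(N)$.

Let $P'$ be the product law under which the spins are uniform and the edge variables $\varepsilon_{ij}s_is_j$ have mean $\theta$. The true joint law of signs and spins has relative entropy $\mathbb E\log(\mathbb EZ/Z)=o(N)$ with respect to $P'$. By Shearer's inequality, the two laws agree asymptotically in total variation on a ball of fixed radius around a uniformly random vertex.

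On a tree, $P'$ gives uniform signs and the free Ising measure. By [24], the free measure on the $d$-regular tree has a trivial tail $\sigma$-field when $(d-1)\theta^2\le1$. On a tree the signs can be removed by flipping spins.

Let $\nu_{i,r}$ be the free measure on the ball $B_r(i)$. The conditional law in $B_{r'}(i)$ depends only on the signs and spins in $B_{r'+1}(i)$. We therefore obtain, for each $r$,

$$\lim_{r'\to\infty}\limsup_N\mathbb E\big\|\mu(s_{B_r(i)}\in\cdot\mid\text{spins outside }B_{r'}(i))-\nu_{i,r}\big\|_{TV}=0.\tag{18}$$

After averaging over the graph, this holds for every $i$ by exchangeability.

### D.2 Verification of (H3) and (H4)

We center conditionally, as in [26]. Let $m_i$ be the mean of $s_i$ given the spins outside $B_r(i)$, and put $\tilde s=s-m$. By (18), $\mathbb E\langle|m|^2\rangle/N\to0$ as $N\to\infty$ and then $r\to\infty$.

Call two vertices *near* if their distance is at most $2r+1$. Then $\langle\tilde s_i\tilde s_j\tilde s_k\tilde s_l\rangle=0$ unless each index is near another. In particular, $\langle(u\cdot\tilde s)^4\rangle=O_r(|u|^4)$ for every $u$.

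Take $u=(I+C)^{-1}s'/\sqrt N$, so that $|u|\le1$ and $\langle uu^T\rangle\preceq I/N$. The overlap $k=s\cdot u/\sqrt N$ is at most one in absolute value, so

$$k^4\le16(\tilde s\cdot u)^4/N^2+4(m\cdot u)^2/N.$$

Hence $\kappa_N\le O_r(1/N)+4\langle|m|^2\rangle/N$, which gives (H3).

For $\|A\|\le1$, we have $|s^TAs-\tilde s^TA\tilde s|\le3\sqrt N|m|$. Split $\tilde s^TA\tilde s$ into near and far pairs. In the second moment of the far part, a term survives only if its two pairs can be matched by near indices. That moment is thus $O_r(\|A\|_F^2)=O_r(N)$. The near part is a sum of $O_r(N)$ bounded local functions, and its variance is $o(N^2)$ by (18), uniformly in $A$. This gives (H4).

### D.3 Population regression

Let $J^{\rm ls}=C^{-1}\langle s_0s\rangle$ and $y=s_0-s\cdot J^{\rm ls}$, so that $\langle ys\rangle=0$. Let $J^{\rm tree}$ equal $\bar J\varepsilon_{0j}$ on the neighbors of $0$ and zero elsewhere. Put $\bar y=s_0-s\cdot J^{\rm tree}$ and $u=J^{\rm ls}-J^{\rm tree}$.

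On the tree, $\bar y$ has mean zero and variance $\sigma^2$. It is uncorrelated with every $s_k$, $k\ne0$, because $\theta^n=\bar J(\theta^{n-1}+(d-1)\theta^{n+1})$.

The function $u\cdot s$ is the projection of $\bar y$ onto linear functions of $s$. Thus $\langle(u\cdot s)^2\rangle=\langle\bar y\,u\cdot s\rangle$, and $|u|=O(1)$ by Lemma 3. Split $u\cdot s$ into its parts inside and outside $B_r(0)$.

By (18), the inner part has correlation $o(1)$ with $\bar y$. Its limiting $L^2$ norm is bounded independently of $r$. Indeed, Schur's test with weights $(d-1)^{-\text{height}/2}$, where height is measured from a fixed end of the tree, bounds the norm of the tree correlation matrix by

$$\sum_n(n+1)\big(\theta\sqrt{d-1}\big)^n<\infty.$$

The outer part is then also bounded in $L^2$. By (18), its correlation with $\bar y$ vanishes as $r\to\infty$. Hence $\langle(u\cdot s)^2\rangle\to0$ and $|u|\to0$ in probability.

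Pass to subsequences along which these limits, (H3) and (H4) hold almost surely. Then $y^2$ is uniformly integrable, $\langle y^2\rangle\to\sigma^2$, and $\|J^{\rm ls}\|_1=o(\sqrt N)$.

### D.4 Proof of Theorem 3(a)

Put $x=s/\sqrt M$ and $w=\sqrt M(J-J^{\rm ls})$. Replacing the penalty by $\lambda_0\|w\|_1$ changes $Mf$ by $o(M)$.

*Adding a ridge.* For $0<\rho_1,\rho_2\le1$, let

$$R(w)=\lambda_0\|w\|_1+\tfrac12w^T(\rho_1I+\rho_2C)w,\qquad\mathcal E_\rho=\mathbb E\min_w\Big\{\tfrac12\sum_n(y_n-x_n\cdot w)^2+R(w)\Big\}.$$

By Lemma 3 and uniform integrability, the $\rho_1$ term costs $O(\rho_1M)+o(M)$.

In the problem with $\rho_2=0$, adding one sample moves the minimizer by at most $|x|/\rho_1$ times the absolute value of that sample's fitted residual. By exchangeability, this residual has second moment at most one. The prediction on a fresh sample is therefore bounded in $L^2$, that is, $\mathbb E\hat w^TC\hat w=O_{\rho_1}(M)$. Consequently,

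$$|\mathcal E_\rho/M-\mathbb Ef|\le O(\rho_1)+O_{\rho_1}(\rho_2)+o(1).\tag{19}$$

*Truncating the loss.* For $L\ge1$, let

$$H_L(a)=\tfrac12a^2-\tfrac12(|a|-L)_+^2,\qquad\Xi_L(w)=\tfrac M2\big\langle(|y-x\cdot w|-L)_+^2\big\rangle.$$

Write $\mathcal E_L(\cdot)$ for the expected minimum with loss $H_L(y-x\cdot w)$ and a given penalty. Then

$$\mathcal E_L(R)\le\mathcal E_\rho\le\mathcal E_L(R+2\Xi_L)+O_{L,\rho}(1).\tag{20}$$

To see the second inequality, evaluate the quadratic objective at the minimizer $w'$ of the right side. Each residual at $w'$ is no larger in absolute value than at the corresponding leave-one-out minimizer $w''$. The expected excess loss is thus at most $\mathbb E\Xi_L(w'')$. Strong convexity gives $|C^{1/2}(w'-w'')|=O_{L,\rho}(1)$, so $\Xi_L(w'')\le2\Xi_L(w')+O_{L,\rho}(1)$.

The scalar form of Proposition 1 applies to both bounds in (20), with $\omega=1$. Put $t=1+\operatorname{tr}(VC)/M$. Each bound, divided by $M$, is within $o(1)$ of the maximum over $b$ and minimum over $t$ of

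$$\frac1M\mathbb E\min_w\Big\{\frac{M\langle y^2\rangle+w^TCw}{2t}-\frac{\Xi_{Lt}(w)}t+j\,\Xi_L(w)+R(w)-b\,g\cdot w\Big\}+\frac{(t-1)b^2}2.\tag{21}$$

Here $g\sim\mathcal N(0,C)$, and $j$ is $0$ or $2$. Taking $t=1$ and $w=C^{-1}g$ shows that the minimum over $t$ is negative for $b>b_0$, where $b_0$ does not depend on $L,\rho_1,\rho_2$. At $b=0$ it is nonnegative. We may therefore restrict to $b\le b_0$.

Let $w_\infty$ be the minimizer in (21) without the $\Xi$ terms. It is an odd, $O_\rho(1)$-Lipschitz function of $C^{-1/2}g$. Hence $x\cdot w_\infty$ is centered and uniformly sub-Gaussian for each $x$, and $(y-x\cdot w_\infty)^2$ is uniformly integrable.

At $w_\infty$, the $\Xi$ terms and the squared $C^{-1}$-norms of their gradients thus have mean $M\,o_L(1)$, where $o_L(1)\to0$ as $L\to\infty$ uniformly in $N$. The objective in (21) is $\rho_2$-strongly convex in the $C$-norm. Dropping the $\Xi$ terms therefore changes (21) by $o_L(1)$.

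*Removing the ridge.* Let $\Phi_0(t,b)$ be the expression in braces in (5). Without the $\Xi$ and ridge terms, the substitution $w\to tbw$ turns (21) into $\Phi_0+o(1)$. The minimizer then satisfies $w^TCw\le t^2b^2g^TC^{-1}g$. So the ridge terms add between $0$ and $O(t^2(\rho_1+\rho_2))$.

The function $\Phi_0$ is $\sigma^2/(2t)$ plus an affine function of $t$ with intercept $-b^2/2$. Considering the sign of its slope gives

$$\min_{1\le t\le t_0}\Phi_0\le\max\Big(0,\inf_{t\ge1}\Phi_0\Big)+\frac{\sigma^2}{2t_0}.$$

Also $\mathcal F[\psi_C]\ge0$, as one sees by letting $b\to0$. Choose $v_0$ so that the range of $t$ contains $[1,t_0]$. Combine (19)–(21), and let $N\to\infty$, $L\to\infty$, $\rho_2\to0$, $\rho_1\to0$ and $t_0\to\infty$, in this order. ∎

## E Check of the Haar ansatz

Let $P=C^{-1}$. By Lemma 3, $\|P\|=O(1)$, and $P_{ii}\ge1/C_{ii}=1$. By duality, with $Y\sim\mathcal N(0,P)$,

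$$\psi_C(\tau)=\frac12+\frac1N\mathbb E\min_{\|u\|_\infty\le1}\Big\{-\tau Y\cdot u+\frac{\tau^2}2u^TPu\Big\}.$$

Take $u^0=\operatorname{sign}Y$. By convexity, its value exceeds the minimum by at most

$$2\tau^2\sum_i|(Pu^0)_i|\,\mathbf 1\{|Y_i|<\tau|(Pu^0)_i|\}.$$

An index contributes only if $|Y_i|\le\sqrt\tau$ or $|(Pu^0)_i|\ge\tau^{-1/2}$. The expected number of such indices is $O(\sqrt\tau N)$. By Cauchy–Schwarz, the mean error is $O(\tau^{9/4}N)$. The formula for Gaussian sign correlations gives

$$\psi_C(\tau)=\frac12-\frac\tau N\sum_i\sqrt{\frac{2P_{ii}}\pi}+\frac{\tau^2}{\pi N}\sum_{i,j}P_{ij}\arcsin\frac{P_{ij}}{\sqrt{P_{ii}P_{jj}}}+O(\tau^{9/4}).\tag{22}$$

Row $0$ of the inverse second moment matrix of $(s_0,s)$ is $(1,-J^{\rm ls})/\langle y^2\rangle$. By exchangeability, D.3 applies to every row, and all rows have bounded norm. Deleting spin $0$ changes the remaining block of the inverse by a bounded matrix of rank one. With $A_\varepsilon$ the signed adjacency matrix on $\{1,\dots,N\}$, we obtain

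$$N^{-1}\|P-\sigma^{-2}(I-\bar JA_\varepsilon)\|_F^2\to0.$$

The summand in the double sum in (22) is continuous and is $O(P_{ij}^2)$. The coefficient of $\tau^2$ therefore tends to

$$\sigma^{-2}\Big(\frac12+\frac{d\bar J\arcsin\bar J}\pi\Big).$$

Now replace $P$ by $OPO^T$. By concentration on the sphere, with probability tending to one, all diagonal entries are $\sigma^{-2}+o(1)$ and all other entries are $o(1)$. Thus (22) applies again, with the same limiting linear term. The Frobenius norm is unchanged, so the coefficient of $\tau^2$ now tends to

$$\sigma^{-2}\Big(\frac12+\frac{d\bar J^2}\pi\Big).$$

Since $0\le\psi\le\frac12$, we may average over $O$. This proves (6).

Finally, let $\alpha>1$ and $\lambda_0\le1$. From $\psi_C\le\frac12$ we get $\mathcal F[\psi_C]\ge\sigma^2(1-1/\alpha)/2$. For $b\le\sigma$, the choice $t=\sigma/b$ gives $\inf_t\Phi_0\le\sigma b$. Together with the bound $b\le b_0$ from D.4, this restricts the supremum for $\psi_C$ to an interval $[b_1,b_0]$, where $b_1>0$ and both endpoints are independent of $\lambda_0$.

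For small $\lambda_0$, equation (6) gives $b^2(\psi_C-\psi_{\rm Haar})(\lambda_0/b)\ge c\lambda_0^2$ on this interval, with probability tending to one. Since $t\ge1$, replacing $\psi_C$ by $\psi_{\rm Haar}$ raises $\inf_t\Phi_0$ there by at least $c\lambda_0^2/\alpha$. This completes the proof of Theorem 3. ∎
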